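# The Label Complexity of Finding Regions in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A region-based active learner spends labels on partitioning the input space before it learns a predictor for each region. We determine the cost of this first step, up to logarithmic factors, for bounded hyperplanes in $\mathbb R^D$. Suppose that one axis-aligned cut lowers the best-in-class error by $\rho$. Under the logistic loss, $\tilde O(D/\rho)$ labels find a cut that recovers half of this gain. We construct distributions on which $cD/(\rho\log^2D)$ adaptive label requests recover at most a twentieth of it, even if the learner knows the marginal distribution and may return $2^{cD}$ regions. This lower bound holds for every convex margin loss with negative slope and positive curvature at the origin, except the square loss. For the square loss, a good cut costs $\tilde\Theta(\sqrt D/\rho)$ labels. For the hinge loss, it costs $\tilde\Theta(D/\rho^2)$.

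## 1. Introduction

When a single hyperplane fits the data poorly, a learner can divide the input space and fit one hyperplane per region. Cortes et al. (2019) studied active learning with such a division given in advance. Cortes, DeSalvo, Gentile, Mohri and Zhang (2020) removed that requirement with ARBAL, an algorithm that chooses the regions from labeled data.

Their guarantee rests on a split phase. If some cut improves the best-in-class error by $\rho$, then with high probability ARBAL makes a cut of gain at least $\rho/2$ within $\tilde O(\kappa D\log|\mathcal H|/\rho^2)$ rounds, where $\kappa$ caps the number of regions (their Corollary 2 and Proposition 4). For a net of hyperplanes, this is $\tilde O(\kappa D^2/\rho^2)$. No hypothesis can be discarded during this phase, and in their experiments it requests labels in 50% to 90% of the rounds. They leave the estimation of $\rho$ as an open question.

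One might expect this phase to be cheap, since a cut is described by about $\log(D/\rho)$ bits and a hyperplane by about $D$. Can a good cut be found with far fewer labels than a good predictor? If not, can a learner compensate for a shortage of labels by creating more regions? How does the answer depend on the loss?

The classical lower bounds in agnostic active learning (Kääriäinen, 2006; Beygelzimer et al., 2009) concern learners that must return a predictor, so they do not answer these questions. Recent bounds for decision trees (Soltani Moakhar et al., 2026) and axis-aligned partitions (Black et al., 2026) concern regions that carry constant labels.

The closest line of work estimates how well a model can fit without fitting it. Dicker (2014) and Kong and Valiant (2018) estimate the square loss of the best linear predictor from $O(\sqrt D)$ samples when the covariance is known. Kong and Valiant extend this to the logistic model with Gaussian inputs and ask about other losses. Their lower bounds beyond $\sqrt D$ rely on an unknown covariance and on passive sampling. In our problem, the marginal is known, the requests are adaptive, and the values of the best-in-class error and of the gain are known too. Only the location of the cut is hidden.

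In summary, we prove the following bounds on the number of labels needed to recover half of the gain (Theorems 1, 2 and 4).

| Loss | Sufficient for one cut | Necessary | Regions allowed in the lower bound |
|---|---|---|---|
| logistic, exponential, squared hinge | $D\log(1/\rho)/\rho$ | $D/(\rho\log^2D)$ | $2^{\Omega(D)}$ |
| hinge | $D\log(1/\rho)/\rho^2$ | $D/(\rho^2\log^2D)$ | $2^{\Omega(D)}$ |
| square | $\sqrt D\log(D/\rho)/\rho$ | $\sqrt D/(\rho\log D)$ | $2$ |

In the first two rows, adaptive splitting can be essentially no better than random splitting until the learner has almost enough labels to learn the hyperplane itself.

Section 2 defines the problem. Section 3 gives the upper bounds, which use standard estimators. Section 4 presents the lower bounds, which are the main contribution. The proofs are in Appendices A to C.

## 2. Learning scenario

Let $\mathcal D$ be a distribution over $\mathbb R^D\times\{-1,+1\}$ whose marginal has compact support $\mathcal X$. The loss is $\ell(z,y)=\phi(yz)$, with $\phi\colon\mathbb R\to[0,\infty)$ convex. We call $\phi$ *curved* if it is twice differentiable at $0$ and $\phi'(0)<0<\phi''(0)$. We call a curved loss *quadratic* if it is a polynomial of degree two, that is, the square loss up to scaling and an additive constant. The logistic, exponential and squared hinge losses are curved and not quadratic. The hinge loss is $\phi(z)=(1-z)_+$.

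Let $\mathcal L$ be the set of affine functions on $\mathbb R^D$, and let $\mathcal H=\{h\in\mathcal L:\sup_{\mathcal X}|h|\le B\}$. The loss is bounded and Lipschitz on $\mathcal H$, as Cortes et al. (2020) require. For an axis-aligned box $A$, define
$$R_A(h)=\mathbb E[\ell(h(x),y)1_{x\in A}],\qquad R_A^*=\min_{h\in\mathcal H}R_A(h),\qquad R^*=R^*_{\mathbb R^D}.$$
The *gain* of a partition $\mathcal P$ of $\mathbb R^D$ into boxes is
$$G(\mathcal P)=R^*-\sum_{A\in\mathcal P}R_A^*.$$
A *cut* is a partition $\{x_j\le c\},\{x_j>c\}$, and $\rho^*$ denotes the supremum of the gain over cuts. The hypothesis of ARBAL's analysis, at the root, is that some cut has gain at least $\rho$.

We say that $\mathcal D$ is *$\rho$-slack* if $R_A^*\le\inf_{h\in\mathcal L}R_A(h)+\rho/100$ for every box $A$. All our hard distributions are slack. Their difficulty therefore comes neither from the boundary of $\mathcal H$ nor from unbounded losses.

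The learner knows the marginal. At each step, it may choose any $x\in\mathcal X$ and receive an independent label from $\mathcal D(\cdot\mid x)$. On-line and pool-based learners are special cases.

Let $n(K)$ be the least number of requests with which some learner returns, with probability at least $2/3$, a partition into at most $K$ boxes with gain at least $\rho/2$, on every $\rho$-slack distribution with $\rho^*\ge\rho$. Throughout, $\rho\le1/2$, and constants may depend on $\phi$ and $B$.

## 3. Algorithm

Let $M=\max_{|z|\le B}\phi(z)$, and divide $[0,1]$ into intervals of length at most $\rho/(200M)$. For each coordinate $j$ and each interval containing a value $\mathbb P(x_j\le c)$, keep one such cut. This gives a grid of $O(D/\rho)$ cuts. Moving mass $\pi$ across a cut changes its gain by at most $2M\pi$. Hence every cut has gain within $\rho/100$ of the gain of a grid cut.

The algorithm labels the first $n$ points of the stream, computes an estimate $\widehat G$ for each grid cut, and returns the maximizer. It uses one of two estimates.

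* **General loss.** As in ARBAL, $\widehat G$ is the decrease in the minimal empirical loss.
* **Square loss.** For a cut $\{A,A^c\}$, let $\varphi$ list an $L_2$-orthonormal basis of the orthogonal complement of $\mathcal L$ in $1_A\mathcal L+1_{A^c}\mathcal L$. Average $y\varphi(x)$ over each of two independent batches and take the inner product. Let $\widehat G$ be the median of $O(\log(D/\rho))$ independent repetitions. This adapts the estimator of Dicker (2014) and Kong and Valiant (2018).

**Theorem 1.** *With probability at least $9/10$, every grid cut satisfies $|\widehat G-G|\le G/10+\rho/20$, in each of the following cases:*

1. *$n\ge CD\log(1/\rho)/\rho^2$;*
2. *$n\ge CD\log(1/\rho)/\rho$, and $\phi$ is exp-concave on $[-B,B]$;*
3. *$n\ge C\sqrt D\log(D/\rho)/\rho$, $\phi$ is quadratic, and $\mathcal D$ is $\rho$-slack.*

*On this event, $\max\widehat G$ is within $(\rho^*+\rho)/10$ of $\rho^*$. If $\rho^*\ge\rho$, the returned cut has gain at least $\rho/2$.*

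Case 2 covers the logistic, exponential and squared hinge losses. The common refinement of all grid cuts has $(C/\rho)^D$ boxes and gain at least $\rho^*-\rho/100$. Thus $n(K)=0$ once $K\ge(C/\rho)^D$. We now show that subexponentially many regions are of essentially no help.

## 4. Theoretical analysis

### 4.1 Non-quadratic losses

**Theorem 2.** *Let $\phi$ be curved and not quadratic, or the hinge loss. There are constants $B_0,D_0,\rho_0,c>0$, depending only on $\phi$, with the following property. Let $B\ge B_0$, $D\ge D_0$ and $\rho\le\rho_0$, and set*
$$n_\phi=\frac{cD}{\rho\log^2D}\quad\text{(curved)},\qquad n_\phi=\frac{cD}{\rho^2\log^2D}\quad\text{(hinge)}.$$
*There are two priors $\Pi,\Pi_0$ over $\rho$-slack distributions, all with the same marginal, such that:*

1. *Under $\Pi$, some cut into halves of equal mass has gain at least $\rho$, and $\rho^*\le1.01\rho$. The value $R^*$ is constant up to $\rho/100$.*
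2. *Under $\Pi$, every learner that makes at most $n_\phi$ requests and returns a partition $\mathcal P$ with at most $2^{cD}$ boxes has $\mathbb E[G(\mathcal P)]\le\rho/20$.*
3. *Under $\Pi_0$, every partition with at most $2^{cD}$ boxes has gain at most $\rho/100$. The outcomes of $n_\phi$ adaptive requests under $\Pi$ and $\Pi_0$ are within total variation distance $1/100$.*

Markov's inequality and Theorem 1 give the following.

**Corollary 3.** *In the range of Theorem 2, for every $2\le K\le2^{cD}$, we have $n(K)=\tilde\Theta(D/\rho)$ for the logistic, exponential and squared hinge losses, and $n(K)=\tilde\Theta(D/\rho^2)$ for the hinge loss. The same numbers of labels are necessary and sufficient to distinguish $\rho^*\ge\rho$ from $\rho^*\le\rho/100$.*

The last statement answers the question of estimating $\rho$, for a single region and these losses. Passing to a net of $\mathcal H$ with $\log|\mathcal H|=O(D\log(1/\rho))$ changes all gains by at most $\rho/1000$. For the hinge loss, the factor $\log|\mathcal H|/\rho^2$ in ARBAL's split time is therefore optimal up to logarithms, while the factor $\kappa D$ can be removed.

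The construction has three kinds of points. *Probes* have labels that encode a hidden vector $\xi\in\mathbb R^N$ in a rotated basis, so that each request says very little about each $\xi_i$. *Anchors* have known labels, and force the best weight vector to be close to $(Q(\xi_i))_i$ for a scalar function $Q$. For a curved loss, $Q$ is a polynomial only if the loss is quadratic. Otherwise, two laws for $\xi_i$ can give different means to $Q(\xi_i)$ and still be indistinguishable through the probes. We use these two laws to write one of $m=\Theta(D)$ orthogonal sign patterns into the weight vector.

Finally, *readouts* have purely random labels, and penalize the part of that pattern that the region cannot absorb. A region can absorb pattern $j$ only if it has been cut along coordinate $j$. The proof shows that $K$ regions recover a fraction of about $(\log_2K)/m$ of the gain, which is what cutting $\log_2K$ of these $m$ coordinates at random achieves.

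Lower bounds from priors with matching moments go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Complex-analytic comparisons of such priors appear in Polyanskiy, Suresh and Wu (2017). We use a contour shift that applies directly to adaptive requests.

### 4.2 The square loss

For the square loss, Theorem 1 finds a cut with about $\sqrt D/\rho$ labels. This is optimal up to logarithmic factors.

**Theorem 4.** *Let $\phi$ be quadratic and $B\ge1$. For all large $D$ and small $\rho$, we have $n(2)\ge c\sqrt D/(\rho\log D)$.*

Among curved losses, then, a good cut can be found with $D^{1-\Omega(1)}$ labels at fixed small $\rho$ if and only if the loss is quadratic. The proof of Theorem 4 uses Gaussian interpolation against a decision tree, in the manner of the lower bounds for Forrelation (Raz and Tal, 2019; Bansal and Sinha, 2021).

## 5. Conclusion

For the logistic loss used in ARBAL's experiments, the split phase can be shortened to $\tilde O(D/\rho)$ labels for the first cut. It cannot be shortened further by more than logarithmic factors, even with exponentially many regions. Under the square loss, the cut can be found well before a predictor can be learned.

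The lower bounds are worst-case. The hard marginals are badly conditioned, because we shear the coordinates to make all other cuts useless. The logarithmic gaps remain, and we do not treat the zero-one loss.

## A. Guarantees for the algorithm

**Proof of Theorem 1.** *Cases 1 and 2.* For each side $A$ of a grid cut, let $h_A$ minimize $R_A$ over $\mathcal H$. Let $\Delta_A(h)=R_A(h)-R_A(h_A)$, with empirical version $\widehat\Delta_A$. The set $\mathcal H$ is a ball in a normed space of dimension at most $D+1$. A net of size $(C/\rho)^{D+1}$ therefore approximates all losses uniformly within $\rho/1000$. In case 1, Hoeffding's inequality and a union bound give, with probability at least $9/10$,
$$|\widehat\Delta_A(h)-\Delta_A(h)|\le\Delta_A(h)/10+\rho/100\quad\text{for all }A,h.\tag{1}$$

In case 2, exp-concavity and boundedness give
$$\phi\big(\tfrac{a+b}2\big)\le\tfrac12\big(\phi(a)+\phi(b)\big)-c\big(\phi(a)-\phi(b)\big)^2\quad\text{on }[-B,B].$$
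Since $\mathcal H$ is convex and $h_A$ is optimal, the excess loss of $h$ on $A$ has second moment at most $\Delta_A(h)/(2c)$. Bernstein's inequality then gives (1).

Now $G=\min_h(\Delta_A+\Delta_{A^c})$, and
$$\widehat G=\min_h(\widehat\Delta_A+\widehat\Delta_{A^c})-\min_h\widehat\Delta_A-\min_h\widehat\Delta_{A^c}.$$
By (1), the last two minima lie in $[-\rho/100,0]$. Hence $|\widehat G-G|\le G/10+\rho/25$.

*Case 3.* After rescaling, $\ell(z,y)=(y-z)^2$. The gain of the cut over $\mathcal L$ is $G'=\|\mathbb E[y\varphi(x)]\|_2^2$, and slackness gives $|G'-G|\le\rho/50$. The vector $\varphi$ has at most $D+1$ entries, and the covariance of $y\varphi(x)$ is at most $I$. With batches of size $k$, the inner product has mean $G'$ and variance at most $2G'/k+(D+1)/k^2$.

For $k=C\sqrt D/\rho$, twice the standard deviation is at most $G'/10+\rho/100$. Chebyshev's inequality, the median and a union bound give the claim.

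The final assertions follow because some grid cut has gain at least $\rho^*-\rho/100$. ∎

## B. Tools for the lower bounds

Functions and products of vectors act coordinatewise. For $v\in\mathbb R^N$, write $\langle v\rangle=\frac1N\sum_iv_i$ and $\|v\|=\langle v^2\rangle^{1/2}$. Let $[v]_L$ be $v$ clipped to $[-L,L]$, so that $\|v-[v]_L\|\le\langle v^4\rangle^{1/2}/L$.

A *switch model* has a uniform vector of switches $s\in\{\pm1\}^m$ and, for each $s$, a distribution over finitely many *atoms*. Each atom has a feature vector $\Phi\in\mathbb R^d$ and a label law. Predictors are linear in $\Phi$. For a subcube $S$, let $V(S)$ be the least conditional loss, given $s\in S$, of a predictor bounded by $B$ on all atoms. Let $V_\infty(S)$ be the infimum without this bound.

**Lemma 5.** *For every $\epsilon'>0$ and $D\ge m+d+1$, a switch model can be realized on $\mathbb R^D$, with the switches as its first $m$ coordinates, so that:*

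* *the marginal does not depend on the label laws, and each request can be simulated by one request at an atom;*
* *if a box $A$ restricts $s$ to the subcube $S_A$, then $R_A^*$ is within $\epsilon'$ of $\mathbb P(A)V(S_A)$, and $\inf_{\mathcal L}R_A$ is within $\epsilon'$ of $\mathbb P(A)V_\infty(S_A)$.*

*Proof.* Pad $\Phi$ with zeros if necessary. Draw $s$, an atom and its label $y$, and independently a uniform sign $\sigma$ and a uniform $x_0\in[0,1]$. Output
$$x=(s,\ x_0,\ \sigma\Phi+\Lambda x_0\mathbf 1)\quad\text{with label }\sigma y.$$
The first claim is immediate.

The affine functions of $x$ are the functions $\sigma\,w\cdot\Phi+h_0(s,x_0)$ with $h_0$ affine. Consider a region $\{s\in S,\ x_0\in I\}$, where $I$ is an interval. By Jensen's inequality over $\sigma$, deleting $h_0$ increases neither the loss on this region nor the supremum norm. The two optimal values there are thus $\mathbb P(S)|I|V(S)$ and $\mathbb P(S)|I|V_\infty(S)$.

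Every box lies between two such regions, with $S=S_A$ and with interval lengths differing by at most $4\max\|\Phi\|_\infty/\Lambda$. Since $\phi\ge0$, the optimal values are monotone in the region. Since $V_\infty\le V\le\phi(0)$, a large enough $\Lambda$ proves the lemma. ∎

Property (O3) below is due to Kashin (1977). We recall the argument of Lyubarskii and Vershynin (2010).

**Lemma 6.** *Let $N$ be large and fix at most $N$ vectors $\chi_j\in\{\pm1\}^N$. There is an orthogonal matrix $O$ such that:*

* *(O1) $|O_{ai}|\le\alpha_N:=3\sqrt{\ln N/N}$ for all $a,i$;*
* *(O2) $\langle(O\chi_j)^4\rangle\le16$ for all $j$;*
* *(O3) every $r\in\mathbb R^N$ equals $Op+p'$ with $\|p\|_\infty,\|p'\|_\infty\le C_0\|r\|$, for an absolute constant $C_0$.*

*Proof.* Draw $O$ from the Haar measure. For fixed Euclidean unit vectors $v,v'$, we have $\mathbb P(|v^\top Ov'|>z)\le2e^{-Nz^2/2}$. A union bound gives (O1).

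The vector $O\chi_j$ is uniform on the sphere of radius $\sqrt N$. Its $\ell_4$ norm is a $1$-Lipschitz function with mean at most $(3N)^{1/4}$. By concentration on the sphere, it exceeds $2N^{1/4}$ with probability at most $e^{-c\sqrt N}$. This gives (O2).

A union bound over supports and $1/4$-nets shows that, for a small constant $\gamma_0$, all submatrices with at most $\gamma_0N$ rows and columns have operator norm at most $1/2$, with probability tending to one.

Let $\|r\|=1$. Write $r=p_1'+r'$, where $r'$ keeps the entries exceeding $\gamma_0^{-1/2}$ in absolute value. Split $O^\top r'=p_1+r''$ in the same way. Both $r'$ and $r''$ have at most $\gamma_0N$ nonzero entries, so $\|r''\|\le1/2$. Now $r=Op_1+p_1'+Or''$, and iterating on $Or''$ gives (O3). ∎

**Lemma 7.** *Let $Q$ be a monotone function of at most linear growth that is not almost everywhere a polynomial. There are positive densities $\nu_+,\nu_-$ with all moments finite such that $\int Q\nu_+\ne\int Q\nu_-$ and $\nu_+-\nu_-=\operatorname{Re}f$. Here $f$ is entire and, for some $\omega_0,C>0$,*
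$$|f(z)|\le\frac{Ce^{-\omega_0\operatorname{Im}z}}{1+|z|^2}\qquad(\operatorname{Im}z\ge0).$$

*Proof.* For $\zeta\in C_c^\infty((0,\infty))$, let $f(z)=\int\zeta(\omega)e^{i\omega z}d\omega$. On $\mathbb R$ this is a Schwartz function with integral zero. Two integrations by parts give the stated bound, with $\omega_0=\min\operatorname{supp}\zeta$.

Suppose that $\int Qf=0$ for every $\zeta$. Since $Q$ is real, its Fourier transform is then supported at the origin, so $Q$ is a polynomial. Hence some $\zeta$ has $\int Qf\ne0$. Multiply it by a complex constant so that this integral is real and $\int|\operatorname{Re}f|=1$. Let $\nu_\pm$ be the positive and negative parts of $\operatorname{Re}f$, each plus half the standard Gaussian density. ∎

**Lemma 8.** *Let $\varepsilon\le1$. Suppose that atom $a\in[N]$ has label mean*
$$\mu_a=\tfrac12\sin\big(2\varepsilon(O\xi)_a\big),\tag{2}$$
*and that no other label law depends on $\xi$. Let the $\xi_i$ be independent, each with an assigned law $\nu_+$ or $\nu_-$. If $n\le\omega_0^2N/(162\,\varepsilon^2\ln^2N)$, then the outcomes of $n$ adaptive requests under any two assignments are within total variation distance $O(1/N)$.*

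*Proof.* Fix the learner's randomness, an event determined by its observations, and all coordinates of $\xi$ except $\xi_i=z$. The probability $P(z)$ of the event is a sum, over label sequences, of products of $n$ factors $(1\pm\mu)/2$. It is therefore an entire function of $z$.

Let $\tau=3\ln N/\omega_0$ and $0\le\operatorname{Im}z\le\tau$. By (O1), the argument of the sine in (2) has imaginary part at most $\vartheta=2\varepsilon\alpha_N\tau$ in absolute value, and $\vartheta\le1$ for large $N$. Thus $|\operatorname{Re}\mu_a|\le0.78$ and $|\operatorname{Im}\mu_a|\le0.6\vartheta$. It follows that
$$\frac{|1+\mu_a|+|1-\mu_a|}2\le1+\frac{(\operatorname{Im}\mu_a)^2}{2(1-(\operatorname{Re}\mu_a)^2)}\le1+\frac{\vartheta^2}2.$$
This holds at every node of the learner's decision tree. Summing over the tree gives $|P(z)|\le e^{n\vartheta^2/2}\le N$.

Shifting the contour to $\operatorname{Im}z=\tau$ now yields
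$$\Big|\int P\,(\nu_+-\nu_-)\Big|\le\Big|\int_{\mathbb R+i\tau}Pf\Big|\le\pi CNe^{-\omega_0\tau}=O(N^{-2}).$$
Change the laws one coordinate at a time and sum these bounds. ∎

## C. Proofs of the lower bounds

### C.1 The construction

Rescale the loss so that $\phi'(0)=-1$, and put $e(z)=\phi(z)-\phi(0)+z\ge0$. A star on a convex function denotes its conjugate. Given small parameters $\theta,\beta,\varepsilon\in(0,1)$, define the following.

| | curved | hinge |
|---|---|---|
| $q(z)$ | $\phi(z)+z^2/2$ | $0$ on $[-1,1]$, $+\infty$ elsewhere |
| $\psi(z)$ | $\phi(z)+\dfrac{\phi(\beta z)+\phi(-\beta z)-2\phi(0)}{2\phi''(0)\beta^2}$ | $\dfrac{\phi(z)+\phi(-z)-2}{\beta}$ |
| $\eta$ | $\theta\varepsilon$ | $\theta$ |

In both cases $\psi(z)=\sum_lc_l\phi(\beta_lz)+\text{const}$, with at most three terms, $c_l\ge0$ and $|\beta_l|\le1$. As $\beta\to0$:

* $\psi\to q$ uniformly on compact subsets of the interior of the domain of $q$;
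* $\psi^*\to q^*$ uniformly on compact subsets of $\mathbb R$.

For the hinge loss, $\psi(z)=(|z|-1)_+/\beta$, so $\psi^*(z)=|z|=q^*(z)$ for $|z|\le1/\beta$. For a curved loss, the first claim is Taylor's formula. The second follows from it, since convexity and the superlinear growth of $q$ confine the suprema defining $\psi^*$ to a fixed compact set.

Let $Q=(q^*)'$. For the hinge loss, $Q$ is the sign function. For a curved loss, $q$ is $1$-strongly convex, so $Q$ is $1$-Lipschitz. If $Q$ were a polynomial, it would be affine. Then $q^*$, and hence $q$ and $\phi$, would be quadratic. **This is the only step that excludes the square loss.** Lemma 7 therefore provides $\nu_\pm$.

Define
$$F(t)=\frac12\sum_{b=\pm1}\mathbb E_{\xi\sim\nu_b}\,q^*(\xi+bt),\qquad\bar Q_b(t)=\mathbb E_{\xi\sim\nu_b}\,Q(\xi+bt).$$
The function $F$ is convex, coercive and differentiable. Its derivative is $F'=(\bar Q_+-\bar Q_-)/2$, so $F'(0)\ne0$.

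Let $U(z)=\phi(\gamma z)+\phi(-\gamma z)-2\phi(0)$. This function is even, convex and nonnegative, and it is at least $\gamma|z|-\phi(0)$. Fix $\gamma\ge1$ with $U(F'(0))>0$. Let $t^*$ minimize $F+U^*$, and set
$$\Gamma=F(0)-F(t^*)-U^*(t^*).$$
Optimality gives $-F'(t^*)\in\partial U^*(t^*)$, that is,
$$U(F'(t^*))=-t^*F'(t^*)-U^*(t^*).\tag{3}$$
We have $\Gamma\ge0$ because $U^*(0)=0$. If $\Gamma=0$, then $0$ is also a minimizer, and (3) gives $U(F'(0))=0$, a contradiction. Hence $\Gamma>0$. Set $\delta=\Gamma/1000$.

**Patterns.** Let $n_0$ be a constant chosen below. Let $m+1$ be the largest power of two with $(n_0+2)(m+1)\le D$, and let $N=n_0(m+1)$. Divide $[N]$ into $m+1$ groups of size $n_0$, and write $\bar w_g$ for the mean of a vector $w$ on group $g$.

Let $\chi_0=\mathbf 1,\chi_1,\dots,\chi_m$ be the rows of a Hadamard matrix indexed by the groups. We also view them as vectors in $\{\pm1\}^N$ that are constant on groups. Take $O$ from Lemma 6.

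**Atoms.** The parameters of a predictor are $w\in\mathbb R^N$ and $u\in\mathbb R^{m+1}$. Put $\lambda=\eta\varepsilon/2$ and
$$z_{s,g}=\bar w_g-u_0-\sum_{j=1}^mu_js_j\chi_j(g).$$
Given $s$, the atoms are as follows. Each feature vector is specified by the prediction that it produces.

| Atom | Probability | Prediction | Label |
|---|---|---|---|
| probe $a\in[N]$ | $1/(2N)$ | $\eta(Ow)_a$ | mean $\mu_a$ from (2) |
| anchor $(i,l)$ | $\lambda c_l/N$ | $\beta_lw_i$ | $+1$ |
| readout $g$ | $2\lambda/(m+1)$ | $\gamma z_{s,g}$ | uniform |
| inert | the remainder | $0$ | $+1$ |

The probabilities are valid for small $\varepsilon$. The conditional loss given $s\in S$ is
$$r_0+\lambda\Big[J(w)+\mathbb E_{s\in S,\,g}\,U(z_{s,g})\Big].\tag{4}$$
Here $r_0$ does not depend on $w$, $u$, $\xi$ or $S$, and
$$J(w)=\langle\psi(w)\rangle+\langle E(Ow)\rangle-\frac{\langle\mu\,Ow\rangle}\varepsilon,\qquad E_a(v)=\frac{\mathbb E[e(y\eta v)\mid\text{probe }a]}{\eta\varepsilon}.$$

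Each $E_a$ is convex and nonnegative, with $E_a(0)=0$. For a curved loss, $E_a(v)\to\theta\phi''(0)v^2/2$ as $\varepsilon\to0$, uniformly in $\mu_a$ and on compact sets. For the hinge loss, $E_a(v)=0$ when $|v|\le1/\theta$, and $E_a(v)\ge(\theta|v|-1)_+/(4\theta\varepsilon)$.

In both cases, there is $c_1=c_1(\phi)>0$ such that, for small $\varepsilon$, $E_a(v)\ge c_1|v|$ whenever $|v|\ge2/\theta$. Consequently,
$$E_a(v)-p'v\ge-2|p'|/\theta\qquad\text{for all }v\in\mathbb R\text{ and }|p'|\le c_1.\tag{5}$$

**Hidden vector.** In the *planted case $j$*, set $\chi=\chi_j$ and draw $\xi_i\sim\nu_{\chi(i)}$ independently. In the *null case*, draw every $\xi_i$ from $\nu_+$. When discussing the null case, we take $\chi=\chi_1$ and define $F$ and $\bar Q_\pm$ with $\nu_-$ replaced by $\nu_+$.

### C.2 The optimal weights

**Lemma 9.** *There are constants $W\ge1$, $n_0$, $\theta$, $\beta$, $\varepsilon_0$, $N_0$, depending only on $\phi$, with the following property. For $\varepsilon\le\varepsilon_0$ and $N\ge N_0$, with probability at least $0.999$ over $\xi$, both statements below hold for $t\in\{0,t^*\}$ in a planted case, and for $t=0$ in the null case.*

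*(a) Some $w$ satisfies $\|w\|_\infty\le W$, $\|\eta Ow\|_\infty\le1$,*
$$J(w)\le tF'(t)-F(t)+\frac\delta2,\qquad\mathbb E_g\big|\bar w_g-\bar Q_{\chi(g)}(t)\big|\le\frac\delta{2L_U},$$
*where $L_U\ge1$ is a Lipschitz constant of $U$ on $[-3W,3W]$.*

*(b) Every $w\in\mathbb R^N$ satisfies $J(w)\ge t\langle\chi w\rangle-F(t)-\delta$.*

*Proof.* We choose the constants in the order $W$; $L$ and $n_0$; $\theta$; $T$; $\beta$; $\varepsilon_0$; $N_0$. Here $L$ and $T$ are clipping levels. The random events involve only $\xi$. There are boundedly many of them, and each is given a sufficiently small constant failure probability by Markov's inequality or the law of large numbers.

We use the following fact. Let $X$ have independent coordinates whose laws depend only on $\chi(i)$ and have bounded fourth moments. Then $\mathbb E\langle(OX)^4\rangle=O(1)$. Indeed, $\mathbb EX$ is a combination of $\mathbf 1$ and $\chi$, to which (O2) applies. For the centered part, expand the fourth power and use that the rows of $O$ are unit vectors.

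*Part (a).* In this paragraph $\xi\sim\nu_b$ is a scalar. The variable $Q(\xi+bt)$ has mean $\bar Q_b(t)$ and attains the supremum defining $q^*(\xi+bt)$. We replace it by a variable $Q_b(\xi)$ with the same mean, whose range lies in a compact subset of the interior of the domain of $q$, and such that
$$\mathbb E\big[q(Q_b)-(\xi+bt)Q_b\big]\le-\mathbb E\,q^*(\xi+bt)+\delta/10.\tag{6}$$

* For a curved loss, replace the values above a large level in absolute value by their conditional mean. By Jensen's inequality, $\mathbb Eq$ does not increase, and the change is arbitrarily small in $L_2$.
* For the hinge loss, shrink the variable slightly toward its mean. The mean lies in $(-1,1)$ because $\nu_b$ is positive.

Let $\mathcal I\subset[-W,W]$ be a compact interval, interior to the domain of $q$, that contains a neighborhood of all these ranges.

Set $w_i^0=Q_{\chi(i)}(\xi_i)$. By (6) and the law of large numbers,
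$$\langle q(w^0)-\xi w^0\rangle\le tF'(t)-F(t)+\delta/5.$$
The quantity $\mathbb E_g|\bar w^0_g-\bar Q_{\chi(g)}(t)|$ has expectation at most $W/\sqrt{n_0}$. It is therefore at most $\delta/(4L_U)$ for large $n_0$.

Since $\langle(Ow^0)^4\rangle=O(1)$, property (O3) gives $Ow^0-[Ow^0]_L=Op+p'$ with $\|p\|_\infty,\|p'\|_\infty=O(1/L)$. Let $w=w^0-p$. For large $L$, we have $w\in\mathcal I^N$ and $\|Ow\|_\infty\le L+1$, and the bound on the group means holds. As $q$ is Lipschitz on $\mathcal I$ and $\langle|\xi|\rangle=O(1)$, we also have
$$\langle q(w)-\xi w\rangle\le tF'(t)-F(t)+\delta/4.$$

Choose $\theta\le1/(L+1)$ so small that $E_a\le\delta/12$ on $[-L-1,L+1]$ for all small $\varepsilon$. For small $\beta$, we have $\psi\le q+\delta/12$ on $\mathcal I$. Finally, $|\sin z-z|\le z^2/2$ gives
$$\|\mu/\varepsilon-O\xi\|\le\varepsilon\langle(O\xi)^4\rangle^{1/2}=O(\varepsilon).\tag{7}$$
For small $\varepsilon$, replacing $\langle\xi w\rangle=\langle O\xi\,Ow\rangle$ by $\langle\mu\,Ow\rangle/\varepsilon$ thus costs at most $\delta/12$. Adding these errors proves (a).

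*Part (b).* Let $\delta'>0$ be small in terms of $\delta$ and $\theta$. Choose $T$ so that $\|\xi-[\xi]_T\|\le\delta'$. By (7) and (O3), for small $\varepsilon$,
$$\mu/\varepsilon=O([\xi]_T+p)+p',\qquad\|p\|_\infty,\|p'\|_\infty\le2C_0\delta'\le\min(1,c_1).$$
For every $w$, inequality (5) then gives
$$\begin{aligned}J(w)-t\langle\chi w\rangle&=\big\langle\psi(w)-([\xi]_T+t\chi+p)w\big\rangle+\big\langle E(Ow)-p'\,Ow\big\rangle\\&\ge-\big\langle\psi^*([\xi]_T+t\chi+p)\big\rangle-4C_0\delta'/\theta.\end{aligned}$$

The arguments of $\psi^*$ are at most $T+|t|+1$ in absolute value. For small $\beta$, replacing $\psi^*$ by $q^*$ therefore costs at most $\delta/4$. Since $|Q(z)|\le C(1+|z|)$, the Cauchy–Schwarz inequality shows that replacing the argument by $\xi+t\chi$ costs $O(\delta')$, with a constant independent of $T$. Lastly, $\langle q^*(\xi+t\chi)\rangle\le F(t)+\delta/4$ by the law of large numbers. Taking $\delta'$ small enough proves (b). ∎

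### C.3 Proof of Theorem 2

Let $B_0=3\gamma W$, and work on the event of Lemma 9. In the planted case $j$, we claim that both $V(S)$ and $V_\infty(S)$ are within $\lambda\delta$ of
$$r_0-\lambda F(0)+\lambda\Gamma\cdot1\{S\text{ does not fix }s_j\}.\tag{8}$$

The predictors below use $w$ from Lemma 9(a) and $u_0=(\bar Q_+(t)+\bar Q_-(t))/2$, so that $\bar Q_{\chi(g)}(t)=u_0+F'(t)\chi(g)$. At most one other coordinate of $u$ is nonzero, and it is at most $W$ in absolute value. These predictors are therefore bounded by $B_0$ on all atoms.

*Suppose that $S$ fixes $s_j$.* The lower bound follows from (4), from $U\ge0$, and from Lemma 9(b) with $t=0$. For the upper bound, take $t=0$ and $u_j=s_jF'(0)$. Then $z_{s,g}=\bar w_g-\bar Q_{\chi(g)}(0)$ on $S$, so the readout term in (4) is at most $\delta/2$.

*Suppose that $S$ does not fix $s_j$.* The patterns are orthogonal and $s_j$ has mean zero on $S$. Hence $\mathbb E[\chi(g)z_{s,g}]=\langle\chi w\rangle$ for every $u$. Since $U$ is even and convex,
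$$\mathbb E\,U(z_{s,g})\ge U(\langle\chi w\rangle)\ge-t^*\langle\chi w\rangle-U^*(t^*).$$
Adding Lemma 9(b) with $t=t^*$ gives the lower bound.

For the upper bound, take $t=t^*$ and $u_1=\dots=u_m=0$. The readout term is then at most $U(F'(t^*))+\delta/2$. By (3), the bracket in (4) is at most $-F(0)+\Gamma+\delta$. This proves the claim.

In the null case $F'(0)=0$. The argument for fixed $s_j$, now with $u_j=0$, applies to every $S$. All values $V(S)$ and $V_\infty(S)$ are then within $\lambda\delta$ of one number.

**From subcubes to partitions.** Apply Lemma 5 with $\epsilon'=\lambda\delta/2^{m+1}$. Choose $\varepsilon$ so that $\lambda(\Gamma-3\delta)=\rho$, which is possible for all small $\rho$. Then $3\lambda\delta\le\rho/300$ and $\lambda\Gamma\le1.004\rho$. Moreover, $\varepsilon^2=\Theta(\rho)$ for a curved loss and $\varepsilon^2=\Theta(\rho^2)$ for the hinge loss.

All the resulting distributions are $\rho$-slack. Let $\pi_j(\mathcal P)$ be the total mass of the boxes of $\mathcal P$ that fix $s_j$. For partitions with at most $2^m$ boxes, (8) gives
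$$\big|G(\mathcal P)-\lambda\Gamma\,\pi_j(\mathcal P)\big|\le3\lambda\delta\tag{9}$$
in the planted case $j$. In the null case, $G(\mathcal P)\le3\lambda\delta$.

Let $\Pi$ choose $j$ uniformly from $[m]$ and draw $\xi$ from the planted case $j$, conditioned on the event of Lemma 9. Let $\Pi_0$ be the null case, conditioned likewise. Part 1 follows from (8) and (9), using the cut along $s_j$.

Since $N=\Theta(D)$, Lemma 8 applies to $n_\phi$ requests if $c$ is small enough. For every $j$, the outcomes in the conditioned planted case and under $\Pi_0$ are within total variation distance $0.002+O(1/N)\le0.01$. This proves part 3.

For part 2, a box that fixes $k$ switches has mass at most $2^{-k}$. Every partition into at most $K$ boxes therefore satisfies
$$\sum_{j=1}^m\pi_j(\mathcal P)\le\sum_{A\in\mathcal P}\mathbb P(A)\log_2\frac1{\mathbb P(A)}\le\log_2K.$$
Comparing each planted case with $\Pi_0$ gives $\mathbb E_\Pi[\pi_j(\mathcal P)]\le(\log_2K)/m+0.01$. Take $c$ so small that $cD\le m/50$. Then (9) yields
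$$\mathbb E_\Pi[G(\mathcal P)]\le1.004\rho\cdot0.03+\rho/300\le\rho/20.\qquad∎$$

### C.4 Proof of Theorem 4

After rescaling, $\ell(z,y)=(y-z)^2$. Use two switches, let $N=D-3$, and take $O$ from Lemma 6. The parameter is $w\in\mathbb R^N$, and each value of $s$ has $N$ equally likely atoms.

* If $s_1=s_2$, atom $i$ has prediction $w_i$ and label mean $\frac{s_1}2\sin(2\varepsilon\xi_i)$.
* If $s_1\ne s_2$, atom $a$ has prediction $(Ow)_a$ and label mean $\frac{s_1}2\sin(2\varepsilon\xi'_a)$.

Let $\xi$ be standard Gaussian. Set $\xi'=O\xi$ in case $j=1$, and $\xi'=-O\xi$ in case $j=2$. Put $\delta=1/1000$. With probability at least $0.999$, we have $|\|\xi\|^2-1|\le\delta/2$ and $\langle\xi^4\rangle,\langle(O\xi)^4\rangle\le4$.

**The gains.** On this event, the conditional loss given $s$ is $1-2\langle b_sw\rangle+\|w\|^2$ for a vector $b_s$ with $\|b_s-\varepsilon s_j\xi\|=O(\varepsilon^2)$. Hence
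$$V_\infty(S)=1-\varepsilon^2\|\xi\|^2\,1\{S\text{ fixes }s_j\}+O(\varepsilon^3).$$

Apply (O3) to write $O[\xi]_L-[O\xi]_L=Op+p'$, and let $\tilde\xi=[\xi]_L-p$. Then $\|\tilde\xi-\xi\|=O(1/L)$, while $\tilde\xi$ and $O\tilde\xi$ have entries of size $O(L)$. For large $L$ and then small $\varepsilon$, the predictors $0$ and $\pm\varepsilon\tilde\xi$ are admissible. They show that $V(S)$ and $V_\infty(S)$ are both within $\varepsilon^2\delta$ of $1-\varepsilon^2\,1\{S\text{ fixes }s_j\}$.

Choose $\varepsilon^2(1-3\delta)=\rho$ and apply Lemma 5. As in Section C.3, the distribution is $\rho$-slack and satisfies (9) with $\lambda\Gamma=\varepsilon^2$. Thus $\rho^*\ge\rho$, and a partition into two boxes has gain at least $\rho/2$ only if it cuts $s_j$.

**Indistinguishability.** Fix the learner's randomness, and let $P(\xi,\xi')$ be the probability that it cuts $s_1$. For $r\in[-1,1]$, let $(\xi,\xi')$ be jointly Gaussian with standard marginals and $\mathbb E[\xi'_a\xi_i]=rO_{ai}$. Gaussian integration by parts gives
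$$\frac d{dr}\mathbb EP=\mathbb E\sum_{a,i}O_{ai}\,\partial_{\xi'_a}\partial_{\xi_i}P.\tag{10}$$

Fix $(\xi,\xi')$. Let $Z_k$ and $Z'_k$ be the gradients in $\xi$ and $\xi'$ of the log-likelihood of the first $k$ labels. The likelihood is a function of $\xi$ times a function of $\xi'$. The sum in (10) is therefore the expectation of $Z_n'^\top OZ_n$ on the event that the learner cuts $s_1$.

Each request changes one coordinate of $Z$ or $Z'$ by a martingale difference of size at most $2\varepsilon$. By (O1), Azuma's inequality and a union bound,
$$\mathbb E\max\big(\|OZ_k\|_\infty^2,\|O^\top Z'_k\|_\infty^2\big)\le Cn\varepsilon^2\alpha_N^2\ln N\qquad(k\le n).$$
The process $Z_k'^\top OZ_k$ is also a martingale. Its $k$-th increment is the $k$-th difference above times one coordinate of $OZ_{k-1}$ or $O^\top Z'_{k-1}$. Its second moment at time $n$ is thus at most $Cn^2\varepsilon^4\alpha_N^2\ln N$.

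Integrating (10) over $[-1,1]$ shows that $\mathbb EP$ differs between the two cases by $O(n\varepsilon^2\ln N/\sqrt N)$. For $n\le c\sqrt D/(\rho\log D)$, the difference is at most $0.01$. Allowing for the conditioning, the learner succeeds with probability at most $0.51$ when $j$ is uniform. ∎
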